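# Packing Numbers and Non-Informative Priors in Non-Regular and Subanalytic Families

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghosal, Ghosh and Ramamoorthi showed that ratios of Hellinger packing numbers converge to Jeffreys' prior in regular identifiable families. We extend their theorem in two ways. First, a coordinatewise Hölder bound, together with a local limit of the same orders at almost every point, gives the limit of the rescaled packing number of every compact set. When this limit is positive, it yields an explicit prior. Second, for subanalytic families we assume no local expansion, continuity or identifiability. Every such model splits into finitely many strata, and the packing priors converge on each compact set of positive volume in a stratum. The limiting density is the reciprocal volume of a small Hellinger ball times a packing factor, which need not be constant.

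**Keywords and phrases:** Jeffreys' prior, packing number, Hellinger information, non-regular family, subanalytic function

## 1 Introduction

One way to treat all members of a model alike is to choose as many of them as possible at mutual Hellinger distance at least $\varepsilon$, weight them equally, and let $\varepsilon\to0$. Dembski (1990) studied this construction in compact metric spaces. Write $D(\varepsilon,Q)$ for the largest number of such points in $Q$. Building on Kolmogorov and Tihomirov (1961), Ghosal, Ghosh and Ramamoorthi (1997, Theorem 8.3.1) proved that

$$\lim_{\varepsilon\to0}\frac{D(\varepsilon,Q)}{D(\varepsilon,K)}=\frac{\int_Q\sqrt{\det I(\theta)}\,d\theta}{\int_K\sqrt{\det I(\theta)}\,d\theta}\tag{1.1}$$

for compact $K$ and $Q\subset K$ with null boundary. They assume locally uniform differentiability in quadratic mean, a continuous positive definite information matrix $I$, and identifiability. Bornkamp (2012) applies the same principle to nonlinear regression.

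The closest geometric results known to us are those of Borodachov, Hardin and Saff (2007) and Cohn and Salmon (2021). They treat rectifiable subsets of a finite dimensional Euclidean space, and the limit is Hausdorff measure. This does not cover densities with a moving endpoint, jump or cusp. For those, the Hellinger distance can behave like a fractional power of the parameter increment, with different powers in different directions.

Priors for non-regular families have been obtained from other principles; see Ghosal (1997) and Shemyakin (2014). Lin, Martin and Yang (2019) define a multiparameter Hellinger information, which is in general not a quadratic form and has no determinant to put in (1.1). We know of no extension of (1.1) to multiparameter families of this kind.

Section 3 gives one. Under a Hölder bound and an almost everywhere local limit, the determinant is replaced by the packing constant of that limit. The information may be discontinuous or degenerate, and the parameter need not be identifiable. Formula (1.1) is a special case.

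In Section 4 the local limit is no longer assumed. We consider subanalytic families, which include all families whose densities are semialgebraic in the observation and the parameter. We prove that any such model has a finite stratification for which an analogue of (1.1) holds on compact subsets of each stratum. In particular, for an identifiable family on an open set, only a set of lower dimension has to be removed. An example shows that a restriction of this kind is necessary.

## 2 Preliminaries

Let $P_\theta$, $\theta\in\Theta$, have densities $f(\cdot;\theta)$, and put $H(\theta,\theta')=\|f^{1/2}(\cdot;\theta)-f^{1/2}(\cdot;\theta')\|_2$. This is a pseudometric. We call a set *identifiable* if $\theta\mapsto P_\theta$ is one-to-one on it.

A set is *$\varepsilon$-dispersed* if its distinct points are at distance at least $\varepsilon$. An *$\varepsilon$-lattice* of $Q$ is an $\varepsilon$-dispersed subset of the largest size, $D(\varepsilon,Q)$. We write $B(\theta,r)$ and $A^r$ for open $H$-balls and $H$-neighborhoods, and vol for Lebesgue measure. Constants $C$ may change from line to line.

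If $S$ is an $\varepsilon$-lattice of $K$ and $A\subset K$, then

$$\#(S\cap A)\le D(\varepsilon,A)\le\#(S\cap A^\varepsilon).\tag{2.1}$$

The second inequality holds because the union of $S\setminus A^\varepsilon$ and a lattice of $A$ is $\varepsilon$-dispersed.

A *gauge of index $s>0$* is a positive function $\varphi$ with $\varphi(t\varepsilon)/\varphi(\varepsilon)\to t^s$ as $\varepsilon\to0$, for every $t>0$. Given a gauge, let $\sigma^+(Q)$ and $\sigma^-(Q)$ be the upper and lower limits of $\varphi(\varepsilon)D(\varepsilon,Q)$.

**Remark 2.1** Let $\nu$ be a finite nonzero measure on a compact metric space $K$, and suppose $\sigma^\pm(Q)=\nu(Q)$ for all compact $Q\subset K$. Let $\mu_\varepsilon$ be uniform on any $\varepsilon$-lattice of $K$. By (2.1), $\limsup\mu_\varepsilon(Q)\le\nu(Q)/\nu(K)$ for closed $Q$, so $\mu_\varepsilon$ converges weakly to $\nu/\nu(K)$. Approximation by compact sets from inside and outside also gives $D(\varepsilon,Q)/D(\varepsilon,K)\to\nu(Q)/\nu(K)$ whenever $\nu(\partial Q)=0$. It therefore suffices to study compact sets.

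Fix weights $w_1,\dots,w_d\ge1$, and put

$$s=\sum_kw_k,\qquad \delta_tu=(t^{w_1}u_1,\dots,t^{w_d}u_d),\qquad\|u\|=\max_k|u_k|^{1/w_k}.$$

A *homogeneous norm* is a continuous, even, subadditive function $\rho$ on $\mathbf R^d$ that is positive off the origin and satisfies $\rho(\delta_tu)=t\rho(u)$. An example is $\|\cdot\|$. Let $D(\varepsilon,A;\rho)$ denote packing numbers for the metric $\rho(u-v)$. The *packing constant* of $\rho$ is

$$\lambda(\rho)=\inf_A\frac{D(1,A;\rho)}{\operatorname{vol}(A)},$$

where $A$ runs over bounded Borel sets of positive volume. The next lemma, a standard averaging argument, shows that this is the largest attainable number of points per unit volume.

**Lemma 2.1** *For compact $A$, $\varepsilon^sD(\varepsilon,A;\rho)\to\lambda(\rho)\operatorname{vol}(A)$.*

PROOF. Take neighborhoods with respect to $\rho$. Let $X$ and $S$ be 1-lattices of $A$ and of a bounded Borel set $A'$. By (2.1),
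$$\#((X+z)\cap A')\le\#(S\cap(A^1+z))\quad\text{for every }z.$$
Integration in $z$ gives $D(1,A;\rho)\operatorname{vol}(A')\le D(1,A';\rho)\operatorname{vol}(A^1)$. Hence $\lambda(\rho)\operatorname{vol}(A)\le D(1,A;\rho)\le\lambda(\rho)\operatorname{vol}(A^1)$. Apply this to $\delta_{1/\varepsilon}A$ and use $\operatorname{vol}(A^\varepsilon)\to\operatorname{vol}(A)$. ■

Comparison of volumes gives $1/\operatorname{vol}\{\rho<1\}\le\lambda(\rho)\le1/\operatorname{vol}\{\rho<1/2\}$. Also, $\rho\le t\rho'$ implies $\lambda(\rho)\le t^s\lambda(\rho')$, so $\lambda$ is continuous on homogeneous norms.

The following lemma lets us discard sets of small volume. Compare Cohn and Salmon (2021, Proposition 2.14).

**Lemma 2.2** *Let $\Theta\subset\mathbf R^d$ be open, $H$ continuous, $Q$ compact and $\varphi$ a gauge. Suppose there is $b>0$ such that, for every $a>0$ and all sufficiently small $\varepsilon$,*

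$$\operatorname{vol}\{\theta':|\theta'-\theta|<a,\ H(\theta,\theta')<\varepsilon\}\ge b\varphi(\varepsilon),\qquad\theta\in Q.\tag{2.2}$$

*If $G_n\subset Q$ are compact and $\operatorname{vol}(Q\setminus G_n)\to0$, then $\sigma^+(G_n)\to\sigma^+(Q)$.*

PROOF. Fix $0<\tau<1/2$ and an $\varepsilon$-lattice of $Q$. Its points in $G_n^{\tau\varepsilon}$ can be moved to a $(1-2\tau)\varepsilon$-dispersed subset of $G_n$. Around the other points, the sets in (2.2) with radius $\tau\varepsilon$ are disjoint and miss $G_n$. Thus
$$D(\varepsilon,Q)\le D((1-2\tau)\varepsilon,G_n)+\frac{\operatorname{vol}(Q_a\setminus G_n)}{b\varphi(\tau\varepsilon)},$$
where $Q_a$ is the Euclidean $a$-neighborhood of $Q$. Multiply by $\varphi(\varepsilon)$, and let $\varepsilon\to0$, $a\to0$, $n\to\infty$ and $\tau\to0$ in turn. The opposite inequality is trivial. ■

## 3 Jeffreys' Prior and Its Non-Regular Analogues

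Let $\Theta\subset\mathbf R^d$ be open. We make two assumptions.

**(A1)** On each compact subset of $\Theta$, $H(\theta,\theta')\le C\|\theta-\theta'\|$.

**(A2)** For almost every $\theta$, the limit $\rho_\theta(u)=\lim_{\varepsilon\to0}H(\theta,\theta+\delta_\varepsilon u)/\varepsilon$ exists for all $u$.

No uniformity in $\theta$ is required in (A2). We shall see that, for almost every $\theta$, either $\rho_\theta$ is a homogeneous norm or it vanishes at some $u\ne0$. In the second case we call it *degenerate* and set $\lambda(\rho_\theta)=0$.

**Theorem 3.1** *Under (A1) and (A2), every compact $K\subset\Theta$ satisfies*

$$\lim_{\varepsilon\to0}\varepsilon^sD(\varepsilon,K)=\sup\left\{\int_A\lambda(\rho_\theta)\,d\theta:\ A\subset K\text{ Borel and identifiable}\right\}.\tag{3.1}$$

*If this number is positive, the uniform distributions on $\varepsilon$-lattices of $K$ converge weakly as measures on $\{P_\theta:\theta\in K\}$. Their limit is the normalized image of $\lambda(\rho_\theta)1_E(\theta)\,d\theta$, for a set $E$ attaining the supremum. If $K$ is also identifiable, then*

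$$\lim_{\varepsilon\to0}\frac{D(\varepsilon,Q)}{D(\varepsilon,K)}=\frac{\int_Q\lambda(\rho_\theta)\,d\theta}{\int_K\lambda(\rho_\theta)\,d\theta}\tag{3.2}$$

*for every $Q\subset K$ that is compact or has null boundary.*

When all weights equal one, (A1) says that the root density is a locally Lipschitz map into $L^2$. Rademacher's theorem for Hilbert-valued maps then gives (A2), with $\rho_\theta(u)^2=u^TI(\theta)u/4$. Since $\lambda(\rho\circ M)=|\det M|\lambda(\rho)$ for an invertible matrix $M$, the function $\lambda(\rho_\theta)$ is a constant multiple of $\sqrt{\det I(\theta)}$. The hypotheses of Ghosal, Ghosh and Ramamoorthi imply the Lipschitz condition, so Theorem 3.1 contains (1.1).

The proof combines their subdivision into cubes with a decomposition of the kind used by Kirchheim (1994) for Lipschitz maps into metric spaces.

PROOF OF THEOREM 3.1. Use the gauge $\varepsilon^s$. By (A1), condition (2.2) holds on every compact set.

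*Step 1: decomposition.* By (A1), the quotients in (A2) are equicontinuous in $u$, so they converge uniformly on bounded sets. Hence $\rho_\theta$ is continuous and homogeneous, and $H(\theta,\theta+h)=\rho_\theta(h)+o(\|h\|)$.

By the theorems of Egorov and Lusin, almost all of $K$ is a countable disjoint union of compact sets $G$ on which this expansion is uniform and $\theta\mapsto\rho_\theta$ is continuous in the supremum norm over $\{\|u\|\le1\}$. Given such a $G$ and $\eta>0$, we therefore have

$$|H(\theta,\theta')-\rho_{\theta_0}(\theta'-\theta)|\le\eta\|\theta'-\theta\|\tag{3.3}$$

whenever $\theta_0,\theta\in G$ and $\theta,\theta'$ are sufficiently close to $\theta_0$.

Lebesgue measure is doubling for $\|\cdot\|$-balls, so almost every $\theta_0\in G$ is a density point of $G$ with respect to them. At such a point, $\theta_0+\delta_\varepsilon u$ is within $\|\cdot\|$-distance $o(\varepsilon)$ of $G$. Then (A1) and (3.3) give
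$$H(\theta_0+\delta_\varepsilon u,\theta_0+\delta_\varepsilon v)/\varepsilon\to\rho_{\theta_0}(v-u),$$
so $\rho_{\theta_0}$ is even and subadditive.

After refining the decomposition, we may suppose that this holds at every point of every piece, and that each piece is of one of two kinds. On a piece of the first kind, all $\rho_\theta$ are homogeneous norms. By (3.3) and further subdivision, we may also take such a piece to be identifiable. On a piece of the second kind, all $\rho_\theta$ are degenerate.

*Step 2: pieces of the first kind.* For a compact subset $A$ of such a piece,

$$\sigma^+(A)=\sigma^-(A)=\int_A\lambda(\rho_\theta)\,d\theta.\tag{3.4}$$

To see this, intersect $A$ with the closed cubes of a fine grid, and choose a point $\theta_0$ in each nonempty part. By (3.3) and compactness, the ratio of $H(\theta,\theta')$ to $\rho_{\theta_0}(\theta'-\theta)$ on that part tends uniformly to one with the mesh. Subadditivity, Lemma 2.1 and continuity of $\lambda(\rho_\theta)$ give the upper bound.

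For the lower bound, shrink the cubes slightly. By identifiability the resulting compact parts are at positive $H$-distance from each other, so their packing numbers add for small $\varepsilon$. The volume lost can be made arbitrarily small.

*Step 3: pieces of the second kind.* For such a piece $G$ we show that $\sigma^+(G)=0$. Fix an integer $n$ and $\theta_0\in G$. Choose $u$ with $\|u\|=1$ and $\rho_{\theta_0}(u)=0$. Put $\rho'=\rho_{\theta_0}+\eta\|\cdot\|$, where $0<\eta\le1$ is so small that $\rho'(ju)\le1/4$ for $1\le j\le n$.

We have $\rho'\le C_1\|\cdot\|$, with $C_1\ge1$ independent of $\theta_0$ and $n$. The set $\{\rho'<1/2\}$ therefore contains the $n$ disjoint boxes $ju+\{\|v\|<1/(4C_1)\}$, and so $\lambda(\rho')\le C/n$.

By (3.3), $H(\theta,\theta')\le\rho'(\theta'-\theta)$ on a neighborhood of $\theta_0$ in $G$. Each cube of a fine enough grid meets $G$ inside one of these neighborhoods. Lemma 2.1 now gives $\sigma^+(G)\le C\operatorname{vol}(G)/n$, and $n$ is arbitrary.

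*Step 4: repetitions.* List the pieces of the first kind as $G_1,G_2,\dots$, and put $F_i=G_1\cup\dots\cup G_i$. Let $E_i$ consist of those $\theta\in G_i$ for which $P_\theta$ is not represented in $F_{i-1}$. Then $E_i$ is relatively open in $G_i$, and $E=\bigcup_iE_i$ is identifiable.

Adjoining $G_i\setminus E_i$ to $F_{i-1}$ changes no packing number. Hence, for compact $A\subset E_i$,
$$\sigma^+\big(F_{i-1}\cup(G_i\setminus E_i)\cup A\big)\le\sigma^+(F_{i-1})+\int_{E_i}\lambda(\rho_\theta)\,d\theta.$$
By Lemma 2.2, the same bound holds for $\sigma^+(F_i)$. Step 3 and a second use of Lemma 2.2 yield $\sigma^+(K)\le\int_E\lambda(\rho_\theta)\,d\theta$.

Conversely, let $A\subset K$ be compact and identifiable. Any two of the sets $A\cap G_i$ are at positive $H$-distance, so (3.4) gives $\sigma^-(K)\ge\int_A\lambda(\rho_\theta)\,d\theta$. By inner regularity, this proves (3.1), and $E$ attains the supremum.

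Finally, let $Q\subset K$ be the inverse image of a closed set of distributions. The same argument with the pieces $G_i\cap Q$ gives $\sigma^\pm(Q)=\int_{E\cap Q}\lambda(\rho_\theta)\,d\theta$. The remaining assertions follow from (3.1) and Remark 2.1. ■

**Remark 3.1** Suppose that one coordinate is non-regular, so that (A1) and (A2) hold with weights $(2/\alpha,1,\dots,1)$ and
$$\rho_\theta(u_1,v)^2=J(\theta)|u_1|^\alpha+\tfrac14v^TI_{22}(\theta)v.$$
A linear change of variables shows that the density in (3.2) is proportional to
$$J(\theta)^{1/\alpha}\sqrt{\det I_{22}(\theta)}.$$
For $d=1$ this is the Hellinger prior of Shemyakin (2014). For the Pareto density $a\beta^ax^{-a-1}$, $x>\beta$, we have $\alpha=1$, $J=a/\beta$ and $I_{22}=a^{-2}$. The prior is then $\beta^{-1}\,d\beta\,da$.

**Remark 3.2** In general the prior is not proportional to the reciprocal volume of a small Hellinger ball. For $\theta\in(-1/5,1/5)^2$, let $f^{1/2}=g_\theta/\|g_\theta\|_2$ on $[0,5]$, where
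$$g_\theta(x)=1+1_{\{x>1+\theta_1\}}+1_{\{x>2+\theta_2\}}+1_{\{x>3+\theta_1+\theta_2\}}+\theta_11_{\{x>4+\theta_1-\theta_2\}}.$$
This family is identifiable and satisfies our assumptions with weights $(2,2)$ and
$$\rho_\theta(u)^2=\|g_\theta\|_2^{-2}\big(|u_1|+|u_2|+|u_1+u_2|+\theta_1^2|u_1-u_2|\big).$$

The largest density of a packing by translates of a centrally symmetric convex plane body is its area divided by the least area of a circumscribed hexagon [Fejes Tóth (1950)]. So $\lambda(\rho_\theta)\operatorname{vol}\{\rho_\theta<1\}$ is four times this ratio for the body $\{\rho_\theta\le1\}$. The body is an octagon when $\theta_1\ne0$ and tends to a hexagon as $\theta_1\to0$. The product is thus less than 4 and tends to 4, so it is not constant.

## 4 Subanalytic Families

To use Theorem 3.1 one must find suitable coordinates and weights. Powers may not even describe the local behavior: for a triangular location density, $H^2(\theta,\theta+h)$ is of order $h^2\log(1/|h|)$. We now treat a class in which nothing about the local behavior has to be known.

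Throughout, *subanalytic* means globally subanalytic. These are the sets and functions described by first-order formulas in polynomials and in restrictions of real-analytic functions to compact boxes. All semialgebraic sets and functions are included.

We call the family *subanalytic* if $\Theta$ is subanalytic and the sample space splits into parts $\mathcal X_0$ and $\mathcal X_1$ as follows:

- $\mathcal X_0$ is a subanalytic subset of $\mathbf R^n$ carrying Lebesgue measure, and $f$ is subanalytic on $\mathcal X_0\times\Theta$.
- Either $\mathcal X_1$ is empty, or $\Theta$ is bounded and $\theta\mapsto f^{1/2}(\cdot;\theta)|_{\mathcal X_1}$ extends to a real-analytic $L^2$-valued map near the closure of $\Theta$.

Examples are uniform distributions on a semialgebraic family of sets, piecewise polynomial densities with a fixed number of free knots, and mixtures of a fixed number of these. The part $\mathcal X_1$ allows for smooth tails. It admits, for instance, the gamma location-scale family with fixed rational shape and parameters in a compact rectangle.

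A *stratum* of dimension $d$ is a subanalytic set that a coordinate projection maps homeomorphically onto an open subset of $\mathbf R^d$. We identify it with that open set.

**Theorem 4.1** *For every subanalytic family there are finitely many disjoint strata in $\Theta$ which together contain exactly one parameter for each distribution in the model, and which have the following properties. On each stratum $U$ of dimension $d\ge1$, $H$ is locally Hölder continuous, and there is a gauge $\varphi$ of some index $s\ge d$ such that:*

*(a) With balls taken inside any compact neighborhood of $\theta$ in $U$, the limits*
$$c(\theta)=\lim_{\varepsilon\to0}\frac{\operatorname{vol}B(\theta,\varepsilon)}{\varphi(\varepsilon)},\qquad\Delta(\theta)=\lim_{L\to\infty}\lim_{\varepsilon\to0}\frac{D(\varepsilon,B(\theta,L\varepsilon))}{L^s}$$
*exist, the first for every $\theta\in U$ and the second for almost every $\theta\in U$. Both are locally bounded away from zero and infinity.*

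*(b) For every compact $Q\subset U$,*

$$\lim_{\varepsilon\to0}\varphi(\varepsilon)D(\varepsilon,Q)=\int_Q\frac{\Delta(\theta)}{c(\theta)}\,d\theta.\tag{4.1}$$

By Remark 2.1, on every compact $K\subset U$ of positive volume the uniform distributions on $\varepsilon$-lattices converge, and (1.1) holds with $\Delta/c$ in place of $\sqrt{\det I}$. For identifiable families the result takes the following form.

**Corollary 4.1** *Let the family be subanalytic and identifiable, with $\Theta$ open in $\mathbf R^d$. There is a relatively closed subanalytic set $Z\subset\Theta$ of dimension less than $d$ with the following property. If $K\subset\Theta\setminus Z$ is nonempty, compact and the closure of its interior, then the uniform distributions on $\varepsilon$-lattices of $K$ converge weakly to an absolutely continuous probability $\mu$. Moreover, $D(\varepsilon,Q)/D(\varepsilon,K)\to\mu(Q)$ for every $Q\subset K$ that is compact or has null boundary.*

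We use three published results.

**(F1) O-minimality** [van den Dries and Miller (1994), van den Dries (1998)]. The subanalytic sets form an o-minimal structure. So does the larger class obtained by adjoining the exponential function, whose members we call *definable*. Both classes are closed under first-order definitions, and the following hold.

- A definable subset of $\mathbf R$ is a finite union of points and intervals.
- A definable function of $t>0$ is continuous, and constant or strictly monotone, near zero.
- Given finitely many subanalytic functions, their domain has a finite partition into subanalytic cells on which they are continuous and of constant sign. Cells are strata.
- A subanalytic equivalence relation has a subanalytic set of representatives.

**(F2) Integration** [Comte, Lion and Rolin (2000), Cluckers and Miller (2011)]. If $g(t,x)$ is subanalytic and integrable in $x$ for each $t$, then $\int g(t,x)\,dx$ is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions.

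**(F3) Preparation** [Parusiński (1994), Lion and Rolin (1997)]. Given subanalytic $g_1,\dots,g_N$ on $\mathbf R^m\times\mathbf R$, there is a finite decomposition of this space into graphs and bands over subanalytic cells of $\mathbf R^m$ such that, on each band,
$$g_i(t,y)=a_i(t)\,|y-\zeta(t)|^{q_i}\,V_i(t,y).$$
Here $a_i$ and $\zeta$ are subanalytic, the graph of $\zeta$ lies on one side of the band, $q_i$ is rational, and $V_i$ lies between two positive constants.

The proof has three parts. Lemma 4.1 compares the geometry of the model at different parameter values. The triangle inequality then forces small balls to be comparable to sheared boxes, which makes their rescaled volumes converge. Lemma 4.2 turns this local information into (4.1).

For real numbers, write $a\asymp_Ab$ if both vanish or $a/b\in[1/A,A]$. For vectors the relation is understood coordinatewise.

**Lemma 4.1** *For every subanalytic $g:\mathbf R^m\times\mathbf R^p\to\mathbf R^N$ there is a subanalytic vector-valued function $g^*$ on $\mathbf R^m$ with the following property. For each $A\ge1$ there is $A'$ such that, whenever $g^*(t)\asymp_Ag^*(t')$, some Borel bijection $T$ of $\mathbf R^p$ satisfies*
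$$g(t,y)\asymp_{A'}g(t',Ty)\quad\text{for all }y.$$
*The coordinate $(Ty)_k$ depends only on $y_k,\dots,y_p$. As a function of $y_k$, it is an increasing piecewise affine bijection of $\mathbf R$ with slopes in $[1/A',A']$.*

PROOF. Let $p=1$ and apply (F3). The fiber of a band over $t$ has the form
$$\{\zeta(t)\pm u:\ \alpha(t)<u<\alpha(t)+\ell(t)\},$$
with a fixed sign, $\alpha\ge0$ and $0<\ell\le\infty$. Let $g^*$ list the indicators of the base cells, the values of $g$ on the graphs, and, for each band, the functions $a_i$, $\alpha$ and, if finite, $\ell$. Extend each function by zero outside its base cell.

If $g^*(t)\asymp_Ag^*(t')$, then $t$ and $t'$ lie in the same base cell. Send each graph point over $t$ to the corresponding point over $t'$. On each band, use
$$u\mapsto u'=\alpha(t')+\frac{\ell(t')}{\ell(t)}\,(u-\alpha(t)),$$
with the ratio read as 1 for an unbounded band. The two summands are comparable to $\alpha(t)$ and $u-\alpha(t)$ respectively. Hence $u'\asymp_Au$, and the prepared form of $g$ gives the assertion.

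For $p>1$, apply this case to $y_1$, with $(t,y_2,\dots,y_p)$ as parameters. Then apply the induction hypothesis to the resulting function of those parameters. The maps constructed are subanalytic, hence Borel. ■

The next lemma says that local limits determine the global one. The principle is familiar for independent sets in graphs of subexponential growth [Elek (2010)]. We prove the version we need.

**Lemma 4.2** *Let $H$ be a continuous metric on a compact set $W\subset\mathbf R^d$ with interior $O$, and take balls in $W$. Let $\varphi$ be a gauge of index $s$. Suppose that on each compact subset of $O$, for all small $\varepsilon$,*

$$C^{-1}\varphi(\varepsilon)\le\operatorname{vol}B(\theta,\varepsilon)\le C\varphi(\varepsilon).\tag{4.2}$$

*Suppose also that $c(\theta)$ and $n_L(\theta)=\lim_{\varepsilon\to0}D(\varepsilon,B(\theta,L\varepsilon))$ exist for all $\theta\in O$ and $L\ge1$. Then assertions (a) and (b) of Theorem 4.1 hold on $O$.*

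PROOF. The metric $H$ induces the usual topology on $W$. The functions $c$ and $n_L$ are limits of lower semicontinuous functions, so they are Borel. By (4.2), $D(\varepsilon,B(\theta,L\varepsilon))$ is locally uniformly bounded for fixed $L$ and small $\varepsilon$. Packing and covering by balls also give $C^{-1}L^s\le n_L\le CL^s$ locally.

Let $S_\varepsilon$ be an $\varepsilon$-lattice of $W$, and let $\nu_\varepsilon$ put mass $\varphi(\varepsilon)$ on each of its points. Fix a compact $G\subset O$, a small $r>0$ and $0<\tau\le1/2$. Disjointness of the balls around lattice points gives, for small $\varepsilon$,
$$\nu_\varepsilon(G^r)\le C\operatorname{vol}(G^{2r}),\qquad\nu_\varepsilon(G^r\setminus G^{\tau\varepsilon})\le C\tau^{-s}\operatorname{vol}(G^{2r}\setminus G).$$
By the first bound, every sequence $\varepsilon\to0$ has a subsequence along which $\nu_\varepsilon$ converges vaguely on $O$ to a measure $\nu$ with a locally bounded density $\pi$. We work along such a subsequence. Letting $r\to0$ in the second bound shows that

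$$\nu_\varepsilon(G^{M\varepsilon})\to\nu(G)\quad\text{for every fixed }M>0.\tag{4.3}$$

Fix an integer $L\ge2$, and count in two ways:
$$J_\varepsilon=\int_G\#(S_\varepsilon\cap B(\theta,L\varepsilon))\,d\theta=\sum_{y\in S_\varepsilon}\operatorname{vol}(G\cap B(y,L\varepsilon)).$$
By (2.1) and bounded convergence, all limit points of $J_\varepsilon$ lie between $\int_Gn_{L-1}$ and $\int_Gn_L$.

In the sum, points outside $G^{L\varepsilon}$ contribute nothing. Those in $G^{L\varepsilon}\setminus G^\varepsilon$ contribute $o(1)$, by (4.2) and (4.3). The balls around the remaining points have bounded overlap, and $\operatorname{vol}(G^{(L+1)\varepsilon}\setminus G)\to0$. Therefore
$$J_\varepsilon=\sum_{y\in S_\varepsilon\cap G^\varepsilon}\operatorname{vol}B(y,L\varepsilon)+o(1).$$
For each $y$ in this sum there is $\theta\in G$ with
$$B(\theta,(L-1)\varepsilon)\subset B(y,L\varepsilon)\subset B(\theta,(L+1)\varepsilon).$$
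If $\operatorname{vol}B(\theta,(L\pm1)\varepsilon)/\varphi(\varepsilon)$ converges uniformly on $G$, it follows that
$$(L-1)^s\,\nu(G)\inf_Gc\le\int_Gn_L,\qquad\int_Gn_{L-1}\le(L+1)^s\,\nu(G)\sup_Gc.$$

By Egorov's theorem, every subset of $O$ of positive measure contains such a $G$, of positive measure and with $\sup_Gc/\inf_Gc$ as close to one as we wish. Consequently, for almost every $\theta$ and all integers $L\ge2$,
$$(L-1)^sc(\theta)\pi(\theta)\le n_L(\theta)\le(L+2)^sc(\theta)\pi(\theta).$$
Since $n_L$ is monotone in $L$, the limit $\Delta$ exists almost everywhere, and $\pi=\Delta/c$. Thus $\nu$ does not depend on the subsequence, and (4.3) holds as $\varepsilon\to0$ without restriction.

Let $Q\subset O$ be compact. By (2.1) and (4.3), $\sigma^+(Q)\le\nu(Q)$. For $\tau<1/2$, moving the points of $S_\varepsilon\cap Q^{\tau\varepsilon}$ into $Q$ gives a $(1-2\tau)\varepsilon$-dispersed set. Hence $\sigma^-(Q)\ge(1-2\tau)^s\nu(Q)$. Let $\tau\to0$. ■

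PROOF OF THEOREM 4.1. We use only two properties of the family. The space $(\Theta,H)$ is separable, and

$$H^2(\theta,\theta')=\int_{\mathbf R^n}\Gamma(\theta,x,\theta')\,dx\tag{4.4}$$

for a nonnegative subanalytic function $\Gamma$. Indeed, the contribution of $\mathcal X_1$ to $H^2$ is a subanalytic function of $(\theta,\theta')$. It can be included in $\Gamma$ after multiplication by the indicator of the unit cube. By (F2), $H$ is definable.

*Step 1: choice of strata.* We have $H(\theta,\theta')=0$ exactly when $\{x:\Gamma(\theta,x,\theta')>0\}$ has empty interior. This equivalence relation is subanalytic, so we may replace $\Theta$ by a subanalytic set of representatives and split it into cells. Both properties above pass to subanalytic subsets. By induction on dimension, it suffices to take $\Theta$ open in $\mathbf R^d$, with $H$ a metric, and to find a cell partition whose open cells satisfy the theorem.

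Extend $\Gamma$ by zero. Apply Lemma 4.1 with $t=\theta$, $y=(x,\theta')$ and $g=(\Gamma,\theta'-\theta)$. Partition $\Theta$ into cells on which the components of $g^*$ are continuous and of constant sign, and let $U$ be an open cell.

On a compact subset of $U$, all values of $g^*$ are comparable with a single constant. For $\theta,\bar\theta$ in this subset, the last $d$ coordinates of the map in Lemma 4.1 form a triangular bijection $T$ of $\mathbf R^d$. For fixed $\theta'$, its first $n$ coordinates change Lebesgue measure in $x$ by a bounded factor. Integrating in (4.4), we obtain

$$T\theta'-\bar\theta\asymp_C\theta'-\theta,\qquad H(\bar\theta,T\theta')\asymp_CH(\theta,\theta')\tag{4.5}$$

for $\theta'$ near $\theta$. The constant depends only on the compact subset. The first relation preserves the sign of each coordinate, including zero.

*Step 2: Hölder continuity.* Fix a coordinate vector $e_k$. By (F1), $\lim_{t\downarrow0}H(\theta,\theta+te_k)$ exists for every $\theta\in U$. Suppose it were positive at all points of a segment parallel to $e_k$. Then, for some integer $m$, uncountably many points of the segment would satisfy $H(\theta,\theta+te_k)\ge1/m$ for $0<t<1/m$. Uncountably many of them would lie in a subsegment shorter than $1/m$, contradicting separability.

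So the limit is zero at some $\bar\theta\in U$. Subanalytic functions of one variable have Puiseux expansions. By (F2), $H^2(\bar\theta,\bar\theta+te_k)$ is therefore asymptotic to a multiple of $t^q|\log t|^j$, with $j\ge0$. As it tends to zero, $q>0$.

By (4.5), there is $a>0$ such that $H(\theta,\theta+te_k)\le Ct^a$ for small $t>0$, uniformly on compact subsets of $U$. Changing one coordinate at a time gives $H(\theta,\theta')\le C|\theta-\theta'|^a$ locally, after decreasing $a$ if necessary.

*Step 3: widths of balls.* Fix $\theta^0\in U$ and a closed cube $W_0\subset U$ centered at it. For small $t>0$, put
$$h_k(t)=\min\{H(\theta^0,\theta'):\ \theta'\in W_0,\ \theta'_k=\theta^0_k+t,\ \theta'_j=\theta^0_j\text{ for }j>k\}.$$
This function is definable and positive, and $h_k(t)\le Ct^a$. It is thus continuous and strictly increasing near zero. Its inverse $R_k$ satisfies $R_k(\varepsilon)\ge C^{-1}\varepsilon^{1/a}$.

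For $t>1$, the ratio $R_k(t\varepsilon)/R_k(\varepsilon)$ has a limit by (F1). The limit is finite, since otherwise $R_k(t^{-m})$ would decay faster than every geometric sequence. It is also multiplicative and monotone in $t$, so it equals $t^{s_k}$ for some $s_k\ge0$.

Let $W\subset U$ be a finite union of closed cubes, and take balls in $W$. Since $H$ is a continuous metric on $W$, their Euclidean diameters tend to zero uniformly with the radius. For $\theta$ in a compact subset of the interior of $W$ and small $\varepsilon$, we claim:

(i) If $\theta'\in B(\theta,\varepsilon)$ and $\theta'_j=\theta_j$ for $j>k$, then $|\theta'_k-\theta_k|\le CR_k(\varepsilon)$.

(ii) If $0\le t\le R_k(\varepsilon)/C$, then some $\theta'\in B(\theta,\varepsilon)$ has $\theta'_k=\theta_k+t$ and $\theta'_j=\theta_j$ for $j>k$.

For (i), we may assume $t=\theta'_k-\theta_k>0$, by interchanging the points and slightly enlarging the compact set. Apply (4.5) with $\bar\theta=\theta^0$. For small $\varepsilon$ the point $T\theta'$ lies in $W_0$, so $h_k(t/C)\le C\varepsilon$. Now use $R_k(C\varepsilon)=O(R_k(\varepsilon))$.

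For (ii), let $t>0$ and use the map $T$ from $\theta^0$ to $\theta$. It is triangular and bijective in each coordinate. Hence there is $t_0\asymp_Ct$ such that $T$ carries the affine subspace in the definition of $h_k(t_0)$ onto the one prescribed in (ii). A minimizer for $h_k(t_0)$ is close to $\theta^0$, so its image is close to $\theta$ and lies in $W$. The $H$-distance from this image to $\theta$ is at most $Ch_k(Ct)$. This is less than $\varepsilon$ if the constant in (ii) is large enough.

Taking $m$ successive steps as in (ii) and then applying (i) gives $mR_k(\varepsilon)\le CR_k(m\varepsilon)$ for small $\varepsilon$, with $C$ independent of $m$. Therefore $s_k\ge1$, and
$$\varphi(\varepsilon)=R_1(\varepsilon)\cdots R_d(\varepsilon)$$
is a definable gauge of index $s=\sum_ks_k\ge d$. It does not depend on $W$.

*Step 4: volumes of balls.* Let $v_k(\theta)$ be the $k$-dimensional volume of the section of $B(\theta,k\varepsilon)$ on which the coordinates after the $k$th agree with those of $\theta$. Put $v_0=1$. By (ii), the triangle inequality and Fubini's theorem,
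$$v_k(\theta)\ge C^{-1}R_k(\varepsilon)\inf_{\theta'\in B(\theta,\varepsilon)}v_{k-1}(\theta').$$
Thus $\operatorname{vol}B(\theta,d\varepsilon)\ge C^{-1}\varphi(\varepsilon)$, which gives the lower bound in (4.2).

Next, fix $\theta$. Let $b_{k,\varepsilon}(y_{k+1},\dots,y_d)$ be the infimum of the $k$th coordinates of the points of $B(\theta,\varepsilon)$ with the indicated later coordinates. Set it to zero if there are no such points. The triangular bijection
$$y\mapsto\left(\frac{y_k-b_{k,\varepsilon}(y_{k+1},\dots,y_d)}{R_k(\varepsilon)}\right)_{k=1}^d$$
divides volume by $\varphi(\varepsilon)$, by Fubini's theorem. Any two points of the ball are within $2\varepsilon$ of each other. So, by (i), the image $A_\varepsilon$ of the ball lies in a fixed cube $[0,C]^d$. This gives the upper bound in (4.2).

The sets $A_\varepsilon$ form a definable family. For each $u$, the indicator $1_{A_\varepsilon}(u)$ is therefore eventually constant as $\varepsilon\to0$. By bounded convergence, $\operatorname{vol}(A_\varepsilon)$ has a limit. This limit is $c(\theta)$.

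*Step 5: local packing numbers.* Fix $\theta$ and $L$. By (4.2), the integer $D(\varepsilon,B(\theta,L\varepsilon))$ stays bounded as $\varepsilon\to0$. For each $m$, the set of $\varepsilon$ at which it is at least $m$ is definable, because this condition asserts the existence of $m$ points satisfying definable inequalities. Hence the integer is eventually constant, and $n_L(\theta)$ exists.

Lemma 4.2 now applies. The limits $c$ and $n_L$ do not depend on $W$, and every compact subset of $U$ lies in the interior of some such $W$. This completes the proof. ■

PROOF OF COROLLARY 4.1. Let $Z$ be the union of the strata of dimension less than $d$, and let $U_i$ be the open strata that meet $K$. The sets $K\cap U_i$ are compact and have positive volume. They are also disjoint and $H$-compact, so their packing numbers add for small $\varepsilon$.

The gauges $\varphi_i$ are definable, so their ratios have limits in $[0,\infty]$. Choose one of them, $\varphi$, for which every $a_i=\lim\varphi/\varphi_i$ is finite. For compact $Q\subset K$,

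$$\varphi(\varepsilon)D(\varepsilon,Q)\to\sum_ia_i\int_{Q\cap U_i}\frac{\Delta_i(\theta)}{c_i(\theta)}\,d\theta.\tag{4.6}$$

At least one $a_i$ equals one, so Remark 2.1 applies. ■

**Remark 4.1** The set $Z$ can sometimes be ignored. Suppose that $H$ is continuous on $\Theta$, and choose $\varphi$ as above from the gauges of all the open strata. If (2.2) holds on a compact set $Q$, then (4.6) holds even when $Q$ meets $Z$. To see this, exhaust $Q\setminus Z$ by compact sets and apply Lemma 2.2.

**Remark 4.2** Without some such condition, all the mass can escape from the open strata. Let $\psi\ge0$ be a twice continuously differentiable piecewise polynomial, supported on $[0,1]$, with $\|\psi\|_2=1$. For $(t,y)\in K=[0,1/2]\times[0,1]$, put
$$f^{1/2}(x;t,y)=\sqrt{1-t^2}\,1_{[-1,0]}(x)+t^{-1/2}\psi\big((x-y)/t^3\big),$$
omitting the second term when $t=0$. That term has $L^2$-norm $t$, so the family is semialgebraic and Hellinger continuous.

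On $\{t\ge r\}$, for fixed $r>0$, the root density is Lipschitz, so the packing number is $O(\varepsilon^{-2})$. Bumps with $t=\varepsilon$ and non-overlapping supports show that $D(\varepsilon,K)\ge\varepsilon^{-3}$. The lattice priors therefore converge to the point mass at the uniform distribution on $[-1,0]$.

We have not settled whether a weak limit, possibly singular, exists on the whole of every compact subanalytic model. Families in which the exponent of a singularity is itself an unknown parameter are in general not subanalytic, and Theorem 4.1 does not cover them.

## References

1. Bornkamp, B. (2012). Functional uniform priors for nonlinear modeling, *Biometrics*, **68**, 893–901.
2. Borodachov, S. V., Hardin, D. P. and Saff, E. B. (2007). Asymptotics of best-packing on rectifiable sets, *Proceedings of the American Mathematical Society*, **135**, 2369–2380.
3. Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms, *Duke Mathematical Journal*, **156**, 311–348.
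4. Cohn, H. and Salmon, A. (2021). Sphere packing bounds via rescaling, arXiv:2108.10936.
5. Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques, *Illinois Journal of Mathematics*, **44**, 884–888.
6. Dembski, W. A. (1990). Uniform probability, *Journal of Theoretical Probability*, **3**, 611–626.
7. van den Dries, L. (1998). *Tame Topology and O-minimal Structures*, Cambridge University Press.
8. van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions, *Israel Journal of Mathematics*, **85**, 19–56.
9. Elek, G. (2010). Parameter testing in bounded degree graphs of subexponential growth, *Random Structures and Algorithms*, **37**, 248–270.
10. Fejes Tóth, L. (1950). Some packing and covering theorems, *Acta Scientiarum Mathematicarum (Szeged)*, **12**, 62–67.
11. Ghosal, S. (1997). Reference priors in multiparameter nonregular cases, *Test*, **6**, 159–186.
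12. Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1997). Non-informative priors via sieves and packing numbers, In *Advances in Statistical Decision Theory and Applications* (Eds., S. Panchapakesan and N. Balakrishnan), pp. 119–132, Boston: Birkhäuser.
13. Kirchheim, B. (1994). Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, *Proceedings of the American Mathematical Society*, **121**, 113–123.
14. Kolmogorov, A. N. and Tihomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *American Mathematical Society Translations, Series 2*, **17**, 277–364.
15. Lin, Y., Martin, R. and Yang, M. (2019). On optimal designs for nonregular models, *Annals of Statistics*, **47**, 3335–3359.
16. Lion, J.-M. and Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles, *Annales de l'Institut Fourier*, **47**, 859–884.
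17. Parusiński, A. (1994). Lipschitz stratification of subanalytic sets, *Annales Scientifiques de l'École Normale Supérieure*, **27**, 661–696.
18. Shemyakin, A. (2014). Hellinger distance and non-informative priors, *Bayesian Analysis*, **9**, 923–938.
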